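# A Short Convergence Proof for Modularity-based Soft Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft clustering describes each node of a graph by a probability distribution over clusters. The MODSOFT algorithm of Hollocou, Bonald and Lelarge computes such a clustering by projected gradient steps on a relaxation of modularity. We give a short, self-contained proof that its iterates converge, at a linear rate, to a fixed point where no node can increase modularity by changing its own memberships. The proof replaces the error bounds and nonsmooth analysis of earlier arguments with the diagonalization of a symmetric matrix. The original theorem calls the limit a local maximum. This holds node by node, but we show that it is false in the usual topological sense: on a graph with eight nodes, it fails for every admissible step size.

## 1 Introduction

Finding groups of densely connected nodes is a basic task in the analysis of networks. A common approach is to maximize the *modularity* of a partition [13], for instance with the Louvain algorithm [2]. Since a node may belong to several groups, Hollocou, Bonald and Lelarge [9] replace partitions with matrices of membership probabilities. Their algorithm, MODSOFT, visits the nodes in turn and applies a projected gradient step to the corresponding row.

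Their main theorem has two parts. Each update is an ascent step [9, Theorem 5.3], and the algorithm converges to a fixed point, described as a local maximum [9, Theorem 5.4]. The difficulty lies in the convergence of the whole sequence, because the objective is in general not concave and the fixed points need not be isolated. The argument in [9, Appendix D] appeals to monotonicity and compactness, which yield only a convergent subsequence. Complete proofs can be obtained from the general theories recalled in Section 3.

Our contribution is an elementary proof of this theorem. It has three features:

1. it uses only compactness, the characterization of a Euclidean projection, and the spectral theorem;
2. it covers all the graphs and step sizes of the original theorem, from any starting point;
3. it gives a linear rate with no extra work.

The idea behind property 1 is to group the iterates by their support. Within one group, the inequality constraints play no role, and we are left with a quadratic form on a vector space.

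One point of the original statement needs care. The conditions from which [9] concludes local optimality say that each row is optimal when the others are held fixed. We prove the theorem in this sense. We do not prove that the limit maximizes modularity over a neighborhood in which all rows may vary, because that statement is false.

Section 2 sets the notation and Section 3 discusses earlier work. Section 4 recalls the problem, and Section 5 contains the entire proof. Section 6 recovers the link with the Louvain algorithm. Section 7 gives the counterexamples, which are verified in the appendices, and Section 8 concludes.

## 2 Notations

The graph is undirected and, as in [9], has no self-loops. It has a set $V$ of $n$ nodes and a symmetric non-negative weight matrix $W$. The degree of node $i$ is $w_i=\sum_j W_{ij}$, and $w=\sum_i w_i>0$.

We write $p_i$ for row $i$ of a matrix $p$, and $e_k$ for the $k$-th vector of the standard basis. The *support* of a vector or matrix is the set of positions of its non-zero entries. Both vectors and matrices carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. Finally, $\mathcal Y$ is the probability simplex of $\mathbb R^n$, $\pi$ is the Euclidean projection onto $\mathcal Y$, and $\mathcal X$ is the compact set of $n\times n$ matrices whose rows lie in $\mathcal Y$.

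## 3 Related work

### 3.1 Error bounds

The closest result is due to Luo and Tseng [12]. They prove linear convergence of matrix splitting methods for a possibly non-convex quadratic function on a polyhedron. With a fixed node order, MODSOFT is such a method, so neither its convergence nor its rate should be regarded as new.

Their approach has three stages. An error bound controls the distance to the set of stationary points. This set is then divided into separated components on which the objective is constant. Finally, each iterate is compared with a nearest stationary point. Cuong, Lim and Yen [6] follow the same plan for a proximal method.

We keep the concluding recursion of this approach, but we need neither the error bound nor any description of the stationary set.

### 3.2 Łojasiewicz inequalities

A second approach uses the Kurdyka–Łojasiewicz inequality for semi-algebraic functions, as in the analysis of alternating methods by Bolte, Sabach and Teboulle [4]. A linear rate follows when the exponent in this inequality is $1/2$. Forti and Tesi [8] obtain this exponent for quadratic functions on a hypercube, and Forti, Nistri and Quincampoix [7] treat continuous-time dynamics under affine constraints. Li and Pong [11, Corollary 5.2] derive the exponent on polyhedra from the Luo–Tseng error bound.

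Our key estimate (7) is an inequality of this type, and its ingredients have precedents. Projecting gradients onto faces is an instance of the projection formula of Bolte, Daniilidis, Lewis and Shiota [3]. Chen, Pan and Qi [5] combine this idea with spectral estimates on faces to compute exponents on the sphere. Our simplification is to prove the estimate only along the iterates, comparing those of a given support with one of their own accumulation points. This removes the need for subdifferentials, for local inequalities, and for an argument that the iterates remain where those inequalities hold.

For a related fuzzy clustering model, Huong, Litzel and Koch [10] stress that gradient projection guarantees only critical points. Section 7 shows that MODSOFT does reach non-maximal ones from its standard initialization.

## 4 Soft modularity

Define the symmetric matrix $H$ and the *soft modularity* $Q$ by

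$$H_{ij}=\frac2w\Big(W_{ij}-\frac{w_iw_j}{w}\Big),\qquad Q(p)=\frac12\langle p,Hp\rangle .$$

The problem studied in [9] is to maximize $Q$ over $\mathcal X$, where $p_{ik}$ is the probability that node $i$ belongs to cluster $k$. For all matrices $p$ and $u$,

$$Q(p+u)=Q(p)+\langle Hp,u\rangle+Q(u). \tag{1}$$

**Definition 4.1.** *Row $i$ of $p\in\mathcal X$ is optimal if replacing it with another vector of $\mathcal Y$ cannot increase $Q$. The matrix $p$ is a row-wise maximum if all its rows are optimal. It is a joint local maximum if it maximizes $Q$ over a neighborhood of $p$ in $\mathcal X$.*

## 5 Alternating projected gradient ascent

Given a step size $t>0$, the update $T_i$ changes only row $i$, according to

$$p_i\leftarrow\pi\big(p_i+t(Hp)_i\big). \tag{2}$$

This is rule (7) of [9]. An *epoch* applies each $T_i$ once, in any order, and the algorithm repeats epochs indefinitely. We call $t$ *admissible* if $t<(w/w_i)^2$ for all $i$, the bound being infinite when $w_i=0$.

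Recall that $\pi$ is continuous and that, for $x\in\mathcal Y$,

$$x=\pi(y)\iff \langle y-x,\,q-x\rangle\le0\ \text{ for all } q\in\mathcal Y. \tag{3}$$

This is the first-order condition for minimizing the convex function $\|y-\cdot\|^2$ over $\mathcal Y$. It says that $x$ maximizes the linear form $\langle y-x,\cdot\rangle$ over the simplex. Equivalently,

$$x=\pi(y)\iff x \text{ is supported on the coordinates where } y-x \text{ is largest}. \tag{4}$$

The first part of the theorem is [9, Theorem 5.3], where "minimizes" should read "maximizes". It follows from the textbook argument for gradient projection [1].

**Theorem 5.1.** *Let $p\in\mathcal X$ and $t<(w/w_i)^2$, and set $c_i=1/t-(w_i/w)^2>0$. Then*

$$Q(T_ip)-Q(p)\ge c_i\|T_ip-p\|^2. \tag{5}$$

*Moreover, $Q(T_ip)=Q(p)$ if and only if $T_ip=p$, if and only if row $i$ of $p$ is optimal.*

*Proof.* Let $g=(Hp)_i$. By (1), adding a vector $v$ to row $i$ changes $Q$ by $\langle g,v\rangle-(w_i/w)^2\|v\|^2$. If $d$ is the vector added by $T_i$, then (3) with $q=p_i$ gives $t\langle g,d\rangle\ge\|d\|^2$. This proves (5) and the first equivalence.

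If $d=0$, then (3) gives $\langle g,v\rangle\le0$ whenever $p_i+v\in\mathcal Y$, so row $i$ is optimal. If row $i$ is optimal, then (5) forces $d=0$. □

We now turn to convergence. Let $p^s$ be the matrix obtained after $s$ epochs.

**Theorem 5.2.** *For every admissible $t$ and every $p^0\in\mathcal X$, the algorithm converges to a matrix $p^*$ that is fixed by all the updates and is a row-wise maximum of $Q$. Moreover, $\|p^s-p^*\|=O(\rho^s)$ for some $\rho<1$.*

*Proof.* By (5), $Q(p^s)$ increases to a finite limit $Q^*$. Set

$$\Delta_s=Q^*-Q(p^s),\qquad \delta_s=\|p^s-p^{s-1}\|,\qquad c=\min_i c_i .$$

Each row is updated once per epoch. Hence every matrix met during epoch $s$ is within $\delta_s$ of $p^s$, and summing (5) gives

$$c\,\delta_s^2\le\Delta_{s-1}-\Delta_s. \tag{6}$$

In particular, $\delta_s\to0$. We claim that, as $s\to\infty$,

$$\Delta_s=O(\delta_s^2). \tag{7}$$

There are finitely many supports, so it suffices to prove (7) for the iterates $p^s$ with a given support $S$ that occurs infinitely often. Let $E$ be the space of matrices that vanish outside $S$ and have zero row sums. Let $P$ be the orthogonal projection onto $E$.

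Let $G$ be the matrix whose row $i$ is the gradient $(Hp)_i$ used by $T_i$ during epoch $s$, so that $G=Hp^s+O(\delta_s)$. By (4), row $i$ of $p^{s-1}+tG-p^s$ is constant on the support of $p^s_i$. This matrix is therefore orthogonal to $E$. Thus $tPG=P(p^s-p^{s-1})$, and

$$\|PHp^s\|=O(\delta_s). \tag{8}$$

Fix an accumulation point $z$ of the iterates with support $S$. Then $Q(z)=Q^*$, $u=p^s-z$ lies in $E$, and $PHz=0$ by (8). In terms of the symmetric operator $A=PHP$, these facts and (1) give

$$Au=PHp^s,\qquad \Delta_s=-Q(u)=-\tfrac12\langle u,Au\rangle .$$

Choose $K$ such that $|\lambda_j|\le K\lambda_j^2$ for each of the finitely many eigenvalues $\lambda_j$ of $A$. If $\alpha_j$ are the coordinates of $u$ in an orthonormal eigenbasis, then

$$2\Delta_s=-\sum_j\lambda_j\alpha_j^2\le K\sum_j\lambda_j^2\alpha_j^2=K\|PHp^s\|^2 .$$

Together with (8), this proves (7).

By (6) and (7), there is a constant $C>0$ such that $\Delta_s\le C(\Delta_{s-1}-\Delta_s)$ for all large $s$. Thus $\Delta_s=O(\rho^{2s})$ with $\rho^2=C/(C+1)$, and (6) gives $\delta_s=O(\rho^s)$. Summing the steps shows that $p^s$ converges to some $p^*\in\mathcal X$ at the stated rate. The matrices just before and just after each update $T_i$ also tend to $p^*$, so $T_ip^*=p^*$ by continuity. By Theorem 5.1, every row of $p^*$ is optimal. □

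## 6 Link with the Louvain update

Characterization (4) also yields the reduction to the Louvain update for large steps. Let $p\in\mathcal X$ have entries in $\{0,1\}$, with clusters $C_l=\{j:p_{jl}=1\}$. Fix a node $i$ and define the scores

$$\sigma_l=\sum_{j\in C_l}\Big(W_{ij}-\frac{w_iw_j}{w}\Big)=\frac w2(Hp)_{il}.$$

The following is [9, Proposition 7.1], with its hypothesis on all subsets of $V$ weakened to a gap between the current scores.

**Proposition 6.1.** *Suppose that $\sigma_k\ge\sigma_l+\gamma$ for all $l\ne k$, where $\gamma>0$. If $t\ge w/\gamma$, then $T_i$ assigns node $i$ entirely to $C_k$, and this cluster contains a neighbor of $i$.*

*Proof.* The vector $y=p_i+(2t/w)\sigma$ satisfies $y_k-y_l\ge-1+2t\gamma/w\ge1$ for $l\neq k$. Hence $\pi(y)=e_k$ by (4). The scores sum to zero, so $\sigma_k>0$, which requires an edge from $i$ to $C_k$. □

## 7 Counterexamples

This section concerns the limits of Theorem 5.2 and is not used in its proof.

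### 7.1 Joint local maxima

MODSOFT starts from the identity matrix $I$. Even with this initialization, "row-wise maximum" cannot be replaced with "joint local maximum", however small the step size.

**Proposition 7.1.** *There are a connected weighted graph on eight nodes and a fixed node order such that, for every admissible $t$, the limit of the algorithm started at $I$ is not a joint local maximum.*

*Proof.* We use the familiar fact that a gradient method can be trapped by a symmetry. Appendix A constructs a graph for which the columns of the limit are equal in pairs, and shows that such a limit can always be improved. □

The failure also occurs without weights.

**Proposition 7.2.** *On the unweighted tree with edges $\{1,2\},\{1,3\},\{1,4\},\{4,5\}$, take the order $1,\dots,5$ and the admissible step size $t=7$. Started at $I$, the algorithm reaches in one epoch a fixed point that is not a joint local maximum.*

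*Proof.* The five updates are computed in Appendix B. □

### 7.2 Step size

The bound on $t$, which [9, Theorem 5.4] inherits implicitly from [9, Theorem 5.3], cannot be dropped. Consider the bow tie formed by the unweighted triangles $\{1,2,3\}$ and $\{3,4,5\}$. Take $t=9=(w/w_3)^2$ and start from the partition $\{1,2,3\},\{4,5\}$.

On either side, the gradient of node $3$ is $-1/9$ on its own cluster and $1/9$ on the other. The gradient of every other node is positive only on its own cluster. So these nodes never move, while node $3$ changes sides at every epoch.

## 8 Conclusion

The convergence of MODSOFT follows from the ascent inequality and one spectral estimate for each recurring support. The limit is reached at a linear rate and is optimal for each node separately, but it may be improved by moving several nodes together. Our counterexamples rely on symmetries, and we do not know whether the limit is a joint local maximum for generic weights.

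## A Proof of Proposition 7.1

Take four pairs of nodes $\{i,i'\}$, $i=1,\dots,4$, and write $(i')'=i$. The edges are as follows:

- each node is joined to its twin with weight $2$;
- all edges between pairs $1$ and $2$, and between pairs $3$ and $4$, are present with weight $6$;
- all edges between pairs $2$ and $3$, and between pairs $4$ and $1$, are present with weight $1$.

Every degree is $16$ and $w=128$. Therefore $H_{ii'}=0$, and $H_{ij}=H_{i'j}$ for $j\notin\{i,i'\}$. Use the order $1,1',2,2',3,3',4,4'$ and any admissible $t$. Let $p$ be the limit given by Theorem 5.2 for $p^0=I$.

We first show that columns $k$ and $k'$ of $p$ are equal. Define $R$ by $(Rq)_{ik}=q_{i'k'}$. By the symmetry of the graph, $RT_i=T_{i'}R$. Since $H_{ii'}=0$, the updates $T_i$ and $T_{i'}$ commute, so $R$ commutes with a whole epoch. As $RI=I$, we obtain $Rp=p$.

Next, the optimal rows $p_i$ and $p_{i'}$ both maximize over $\mathcal Y$ the strictly concave function

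$$x\mapsto\sum_{j\notin\{i,i'\}}H_{ij}\langle p_j,x\rangle-\frac{\|x\|^2}{64}.$$

They are therefore equal, and $p_{ik}=p_{i'k'}=p_{ik'}$.

Suppose that $Q(p)>0$. For $0<\varepsilon<1$, multiply the unprimed columns by $1+\varepsilon$ and the primed columns by $1-\varepsilon$. The new matrix lies in $\mathcal X$. Since $Q$ is the sum of one quadratic form over the columns, its modularity is $(1+\varepsilon^2)Q(p)>Q(p)$.

Suppose instead that $Q(p)\le0$. Since $p$ is a fixed point, (4) gives

$$2Q(p)=\langle p,Hp\rangle=\sum_i\max_k\,(Hp)_{ik}.$$

Each row of $Hp$ sums to zero, because $Hp\mathbf 1=H\mathbf 1=0$. Its maximum is thus positive unless the row vanishes. It follows that $Hp=0$ and $Q(p)=0$. Let $q$ be the membership matrix of the partition $\{1,1',2,2'\},\{3,3',4,4'\}$, for which $Q(q)=\frac{14}{16}-\frac12=\frac38$. Then

$$Q\big((1-\varepsilon)p+\varepsilon q\big)=\tfrac38\varepsilon^2>Q(p).$$

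In both cases, $\mathcal X$ contains better matrices arbitrarily close to $p$. □

## B Proof of Proposition 7.2

The degrees are $(3,1,1,2,1)$ and $w=8$, so $t=7<64/9$ is admissible. We have $32H_{ij}=8W_{ij}-w_iw_j$. The table records the first epoch, and each projection can be checked with (4).

| Node $i$ | $32(Hp)_i$ just before its update | New row $p_i$ | $32(Hp)_i$ after the epoch |
|---|---|---|---|
| 1 | $(-9,5,5,2,-3)$ | $(e_2+e_3)/2$ | $(0,\frac12,\frac12,0,-1)$ |
| 2 | $(0,\frac32,\frac32,-2,-1)$ | $e_2$ | $(0,\frac32,\frac32,0,-3)$ |
| 3 | $(0,\frac32,\frac32,-2,-1)$ | $e_3$ | $(0,\frac32,\frac32,0,-3)$ |
| 4 | $(0,-1,-1,-4,6)$ | $e_5$ | $(0,-1,-1,0,2)$ |
| 5 | $(0,-\frac52,-\frac52,0,5)$ | $e_5$ | $(0,-\frac52,-\frac52,0,5)$ |

Each row of the resulting matrix $p$ is supported on the largest coordinates of its gradient. By (4), $p$ is a fixed point.

For $0<\varepsilon\le1/3$, let $u$ have rows $u_1=\varepsilon(e_2-e_3)$ and $u_3=3\varepsilon(e_2-e_3)$, the other rows being zero. Then $p+u\in\mathcal X$. Columns $2$ and $3$ of $Hp$ are equal, so $\langle Hp,u\rangle=0$. By (1),

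$$Q(p+u)-Q(p)=\varepsilon^2\,(H_{11}+6H_{13}+9H_{33})=\varepsilon^2\,\frac{-9+30-9}{32}>0 .$$

Hence $p$ is not a joint local maximum. □
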